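\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Bias}{\mathcal{B}_{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Lower estimates for Bermudan options from local polynomial regression: a short proof of the convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belomestny (2009) bounded the bias of the Monte Carlo lower estimate of a Bermudan option price when the continuation values are fitted by local polynomials. We give a short proof in which a scalar Bernstein inequality replaces the theory of empirical processes. The idea is to condition on the later parts of the simulated paths and to control the errors at the simulated points only. For non-degenerate designs ($\nu=0$) the theorem is recovered in full, with one assumption fewer. For degenerate designs ($\nu>0$) we show that it is false as printed. Our proof gives a corrected bound for every $\nu$, and this bound yields the printed rates in the degenerate example of the original paper.
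\end{abstract}

\section{Introduction}
The holder of a Bermudan option chooses one of the dates $k=0,\ldots,L$ and receives $f_k(X_k)$. Here $X_0=x_0,X_1,\ldots,X_L$ is a Markov chain in $\mathbb{R}^d$ and the payoffs $f_k$ are non-negative. The price $V_0=V_0(x_0)$ is determined by the recursion
\[
C_L=0,\qquad V_k=\max(f_k,C_k),\qquad C_k(x)=\E[V_{k+1}(X_{k+1})\mid X_k=x].
\]
Regression methods, such as those of \citet{Car}, \citet{LS} and \citet{TV}, use $M$ simulated paths to build estimates $\widehat C_k$ of the continuation values $C_k$, with $\widehat C_L=0$. On a new, independent path $X$ one then exercises at
\[
\widehat\tau=\min\{k:\ \widehat C_k(X_k)\le f_k(X_k)\}.
\]
The expected payoff $V_{0,M}$ of this rule, given the simulated paths, is a lower estimate of the price. We study its bias $\Bias=V_0-\E V_{0,M}$.

The main theorem of \citet[Theorem 2.11]{Bel} concerns truncated local polynomial estimates. Its parameters are the smoothness $\beta$ of the transition densities, an exponent $\alpha$ that limits the mass near the exercise boundary, and an exponent $\nu\ge0$ that measures how degenerate the regression design may be. For the bandwidth
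\begin{equation}\label{hB}
h=M^{-1/(2(\beta+\nu)+d)},
\end{equation}
chosen in Proposition 2.8 of that paper, the theorem asserts that
\begin{equation}\label{poly}
0\le\Bias\le D_1M^{-\beta(1+\alpha)/(2(\beta+\nu)+d)}\log^{(1+\alpha)/2}M .
\end{equation}
If there is no mass near the boundary, it asserts, without specifying the bandwidth, that
\begin{equation}\label{expo}
0\le\Bias\le D_2\exp(-D_3M).
\end{equation}
The original proof is the only one we know. It controls the regression error uniformly in space, by showing that certain classes of functions are Vapnik--\v{C}ervonenkis (VC) classes and applying Talagrand's inequality. It then passes to $\Bias$ by an induction over stopping times and a dyadic decomposition. Along the way it treats the regression responses as independent, although each of them depends on all $M$ paths.

Our proof needs only optional stopping and a scalar exponential inequality, which is proved in the Appendix. It rests on two observations. First, $\widehat C_k$ is evaluated only on the $M$ simulated paths and on the new one, so a union bound supplies all the uniformity that is needed. Second, the responses at date $k$ depend only on the parts of the paths after date $k$. Given those parts, the responses are constants and the design points are still independent.

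For $\nu=0$ this proves \eqref{poly} and \eqref{expo} as stated. For $\nu>0$ the statement has to be corrected. We show by an example that \eqref{poly} can fail at the bandwidth \eqref{hB} for every $\nu>0$, and that for large $\nu$ both bounds can fail at all bandwidths $h\le1$. What we prove instead is a bound valid for every $\nu$. It gives \eqref{poly} and \eqref{expo} whenever the smoothing bias has its usual order $h^\beta$. With no added assumption, it gives \eqref{expo} for $\nu<2\beta$ and, at another bandwidth, \eqref{poly} for $\nu\le\beta-d/2$.

Several ingredients come from earlier work. In classification, \citet{AT} analysed a single local polynomial regression pointwise, split the risk according to the distance from the decision boundary, and obtained exponential rates with a fixed bandwidth. We follow them in all three respects. Our formula for the bias is the Doob decomposition of the Snell envelope. It is a form of the performance difference identity of \citet{KL}, which \citet{HKU} combine with a margin condition. The reuse of one set of paths has been handled by VC theory in \citet{E} and \citet{Z}, and avoided by fresh simulation in \citet{EKT}. Our conditioning instead turns the regression weights into smoothed versions of the stochastic mesh weights of \citet{BG}. Following the errors only at simulated points is also familiar from the analysis of that method; see \citet{BKS}.

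Section~\ref{SM} contains the assumptions and results, and Section~\ref{SC} a summary. The theorem is proved in Sections~\ref{P1}--\ref{P3} and the Appendix. The counterexample in Section~\ref{P4} plays no part in that proof.

\section{Main results}\label{SM}
As in the original proof, where this is used tacitly, the payoffs are bounded on the state space. We rescale them so that $0\le f_k\le1$. Throughout, $M\ge2$, and $\|\cdot\|$ is the Euclidean norm or the associated operator norm.

\subsection{Boundary assumption}
Along the new path $X$ put
\[
g_k=|C_k(X_k)-f_k(X_k)|,\qquad e_k=|\widehat C_k(X_k)-C_k(X_k)|,\qquad 0\le k<L.
\]
The boundary assumption behind \eqref{poly} is that, for some $B_0,\alpha>0$,
\begin{equation}\label{BA}
\P(0<g_k\le\delta)\le B_0\delta^\alpha,\qquad \delta>0,\quad 0\le k<L.
\end{equation}
The one behind \eqref{expo} is that, for some $\delta_0>0$,
\begin{equation}\label{BAF}
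\P(0<g_k\le\delta_0)=0,\qquad 0\le k<L.
\end{equation}
They help because a wrong decision costs $g_k$ and can be made only if $e_k\ge g_k$; compare Lemma 5.1 of \citet{Bel}.

\begin{prop}\label{Stop}
For any estimates $\widehat C_k$ independent of $X$,
\[
0\le\Bias\le\sum_{k=0}^{L-1}\E\bigl[g_k\one_{\{g_k\le e_k\}}\bigr].
\]
\end{prop}

\subsection{Local polynomial estimation}
Fix $\beta>0$, a kernel $K\ge0$ and a bandwidth $0<h\le h_0$, where $h_0\le1$. Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. Given a date $k\ge1$ and a point $x$, define the following functions of a path:
\[
z=(X_k-x)/h,\qquad \kappa=h^{-d}K(z),\qquad Z=(z^s)_{|s|\le\lfloor\beta\rfloor}.
\]
Here $s$ is a multi-index. The subscript $0$ on a vector refers to $s=0$, so that $Z_0=1$. Write $\E_M$ for the average over independent copies $X^{(1)},\ldots,X^{(M)}$ of $X$, and set
\[
\Gamma=\E_M[\kappa ZZ^\top],\qquad \bar\Gamma=\E[\kappa ZZ^\top].
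\]
The estimates are computed backwards from $\widehat C_L=0$, with the same paths at every date. Put $\widehat V_k=\max(f_k,\widehat C_k)$. For $1\le k<L$, if $\lambda_{\min}(\Gamma)>h^\nu/\log M$, then $\widehat C_k(x)$ is the projection of
\begin{equation}\label{LP}
\bigl(\Gamma^{-1}\E_M[\kappa Z\,\widehat V_{k+1}(X_{k+1})]\bigr)_0
\end{equation}
onto $[0,C_{\max}]$, where $C_{\max}\le1$ is the supremum of all the $C_k$ over the state space. Otherwise $\widehat C_k(x)=0$. This is the estimator denoted by $T[\widehat C_{k,M}]$ in \citet{Bel}. At date $0$ all paths sit at $x_0$ and there is no polynomial to fit. As in the numerical section of that paper, we take $\widehat C_0(x_0)=\E_M\widehat V_1(X_1)$.

\subsection{Rates of convergence}
We use the following assumptions of \citet{Bel}, under their original names.
\begin{description}
\item[(AX0)] The chain starts in a bounded set $\A\subset\mathbb{R}^d$ and cannot leave it.
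\item[(AX1)] The densities $p_k(y|x)$ of $X_{k+1}$ given $X_k=x$ are bounded on $\A\times\A$. If $p_{k,x}(y|\cdot)$ is the Taylor polynomial of $p_k(y|\cdot)$ at $x$ of degree $\lfloor\beta\rfloor$, then
\[
|p_k(y|x')-p_{k,x}(y|x')|\le H\|x'-x\|^\beta,\qquad x,x',y\in\A.
\]
\item[(AX2)] For some $\gamma_0>0$ and $\nu\ge0$, we have $\lambda_{\min}(\bar\Gamma)\ge\gamma_0h^\nu$ whenever $1\le k\le L$, $x\in\A$ and $h\le h_0$.
\item[(AK1)] The kernel has integral one, $(1+\|z\|^{4\beta})K(z)$ is integrable, and $(1+\|z\|^{2\beta})K(z)$ is bounded.
\end{description}
The further assumption (AK2) of that paper, which provides the VC property of the kernel, will not be needed. The letter $B$ denotes constants, at least $1$, that depend only on the model and the kernel and may change from line to line.

The population counterpart of the weights in \eqref{LP} is the vector $\phi=\kappa\bar\Gamma^{-1}Z$. We measure the smoothing bias by
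\[
b(h)=\max_{1\le k\le L}\,\sup_{x\in\A}\E\bigl[\|\phi\|\,\|X_k-x\|^\beta\bigr].
\]
By the definition of $\bar\Gamma$ and (AX2),
\begin{equation}\label{trace}
\E\bigl[\kappa\|\bar\Gamma^{-1}Z\|^2\bigr]=\tr\bar\Gamma^{-1}\le Bh^{-\nu}.
\end{equation}
Since $X_k$ has a bounded density, the Cauchy--Schwarz inequality and (AK1) give
\begin{equation}\label{bh}
b(h)\le h^\beta\sup_{k,x}\bigl(\tr\bar\Gamma^{-1}\cdot\E[\kappa\|z\|^{2\beta}]\bigr)^{1/2}\le Bh^{\beta-\nu/2}.
\end{equation}

\begin{prop}\label{Dev}
Under (AX0)--(AX2) and (AK1) there is a constant $B$ such that, whenever $Bb(h)\le\delta\le1$,
\[
\P\Bigl(\max_{0\le k<L}e_k>\delta\Bigr)\le BM\exp\bigl(-Mh^{d+\nu}\delta^2/B\bigr).
\]
\end{prop}

The two propositions give the theorem.

\begin{thm}\label{Main}
Assume (AX0)--(AX2) and (AK1).
\begin{enumerate}
\item[(i)] Under \eqref{BA} there is a constant $D$, independent of $M$ and $h$, such that
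\begin{equation}\label{master}
0\le\Bias\le D\Bigl(b(h)+\sqrt{\frac{\log M}{Mh^{d+\nu}}}\Bigr)^{1+\alpha}.
\end{equation}
In particular, \eqref{poly} holds at the bandwidth \eqref{hB} if $\nu=0$ and, more generally, for any $\nu$ if $b(h)=O(h^\beta)$. It holds at the bandwidth $M^{-1/(2\beta+d)}$ if $\nu\le\beta-d/2$.
\item[(ii)] Under \eqref{BAF}, the bound \eqref{expo} holds for every sufficiently small fixed $h$ if $\nu<2\beta$ and, more generally, for any $\nu$ if $b(h)\to0$ as $h\to0$.
\end{enumerate}
\end{thm}

\paragraph{Discussion}
The estimates in the original proof bound the regression error by a multiple of
\[
h^{-\nu}\Bigl(h^\beta+\sqrt{|\log h|/(Mh^d)}\Bigr).
\]
Proposition 2.8 of \citet{Bel} accordingly requires the square root to dominate $h^\beta$. At the bandwidth \eqref{hB} the square root equals $h^{\beta+\nu}|\log h|^{1/2}$, so the requirement is met for large $M$ only if $\nu=0$. Moreover, the displayed quantity can be made small only if $\nu<\beta$. By \eqref{bh}, our bound has the factor $h^{-\nu/2}$ in place of $h^{-\nu}$. Thus Theorem~\ref{Main} covers every case of \eqref{poly} and \eqref{expo} that those estimates reach.

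\paragraph{Example}
\citet{Bel} verifies (AX2) for two diffusions in a ball of radius $r_0$ about $x_0$, with $K$ uniform on the unit ball. The reflected diffusion has $\nu=0$. The killed diffusion has $\nu=1$, because the density of $X_k$ is comparable to $\rho(y)=(r_0-\|y-x_0\|)^+$.

For such densities $b(h)=O(h^\beta)$. Indeed, for $h\le r_0/2$ and $x\in\A$, the ball of radius $h$ about $x$ contains a ball of radius $h/4$ on which $\rho\ge(\rho(x)+h)/4$. To find it, move the centre by $h/2$ towards $x_0$, stopping at $x_0$ if it is reached. Hence $\tr\bar\Gamma^{-1}\le B/(\rho(x)+h)$. Also $\E[\kappa\|z\|^{2\beta}]\le B(\rho(x)+h)$, and the first inequality in \eqref{bh} applies. So \eqref{poly} and \eqref{expo} hold in both examples, under \eqref{BA} and \eqref{BAF} respectively. (A killed path has zero weight and zero value. In Section~\ref{P2} one then replaces $\phi$ by $\phi\one_{\{X_{k+1}\in\A\}}$ in the definition of $\psi$ and in \eqref{A2}, and nothing else changes.)

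\subsection{The need for a correction when $\nu>0$}
The qualifications on $\nu$ in Theorem~\ref{Main} cannot simply be dropped. The kernel below satisfies both (AK1) and (AK2); see Remark 2.7 of \citet{Bel}.

\begin{prop}\label{Counter}
Let $d=L=2$ and $K=\frac14\one_{[-1,1]^2}$.
\begin{enumerate}
\item[(i)] For every $\nu>0$ there is a model satisfying (AX0)--(AX2) and \eqref{BA}, with some $\beta\in(1,2)$ and $\alpha>0$, in which \eqref{poly} fails at the bandwidth \eqref{hB}.
\item[(ii)] For $\nu\ge16$ and $\beta\in(1,2)$ there is a model satisfying (AX0)--(AX2) and \eqref{BAF} in which $\Bias\ge cM^{-10}$ for some $c>0$, all $M\ge2$ and all $h\in(0,1]$.
\end{enumerate}
\end{prop}

Since \eqref{BAF} implies \eqref{BA} for every $\alpha$, part (ii) contradicts both \eqref{poly} and \eqref{expo}.

\section{Conclusion}\label{SC}
The fast convergence of lower estimates based on local polynomials follows from optional stopping, Bernstein's inequality and a union bound, even when one set of paths serves at all dates. The eigenvalue assumption (AX2) controls the stochastic error for every $\nu$. For $\nu>0$ it does not force the smoothing bias to be of order $h^\beta$, and this is why the original statement needs a correction. We have not determined the exact range of $\nu$ in which the original assumptions alone yield \eqref{poly} or \eqref{expo} for some bandwidth.

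\section{Proofs}
\subsection{Proof of Proposition~\ref{Stop}}\label{P1}
Condition on the estimates. Since $V_k=C_k+(f_k-C_k)^+$, the process
\[
V_k(X_k)+\sum_{j<k}(f_j-C_j)^+(X_j)
\]
is a martingale. Stopping it at $\widehat\tau$ and using $V_k=f_k+(C_k-f_k)^+$, we obtain
\begin{equation}\label{ident}
\Bias=\E\Bigl[(C_{\widehat\tau}-f_{\widehat\tau})^+(X_{\widehat\tau})+\sum_{k<\widehat\tau}(f_k-C_k)^+(X_k)\Bigr].
\end{equation}
If the term belonging to date $k$ is non-zero, then $k<L$, the term equals $g_k$, and $f_k(X_k)$ lies between $C_k(X_k)$ and $\widehat C_k(X_k)$. Hence $g_k\le e_k$. \qed

\subsection{Proof of Proposition~\ref{Dev}}\label{P2}
We may assume that $\log M>2/\gamma_0$, since for the remaining $M$ the claim is trivial when $B$ is large. Let $b(h)\le\eta\le1/2$.

\paragraph{Step 1: conditioning on the next state.}
Fix $1\le k<L$ and $x\in\A$, and abbreviate $V=V_{k+1}(X_{k+1})$ and $\widehat V=\widehat V_{k+1}(X_{k+1})$. Using a fixed regular conditional law of $X_k$ given $X_{k+1}$, put
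\[
\psi=\E[\phi\mid X_{k+1}].
\]
We claim that
\begin{equation}\label{psi}
\E\|\psi\|\le B,\qquad |\E[\psi_0V]-C_k(x)|\le B\eta.
\end{equation}
Let $R(y)=\E[\phi\,p_k(y|X_k)]$. For every bounded measurable $F$,
\[
\E[\psi F(X_{k+1})]=\E[\phi F(X_{k+1})]=\int_\A R(y)F(y)\,dy,
\]
and consequently $\E\|\psi\|=\int_\A\|R(y)\|\,dy$. Write $p_{k,x}(y|X_k)=Z^\top T(y)$, where $T_s(y)=h^{|s|}D_x^sp_k(y|x)/s!$. Since $\E[\phi Z^\top]=I$, assumption (AX1) gives
\[
\|R(y)-T(y)\|\le Hb(h)\le H\eta.
\]
As $T_0(y)=p_k(y|x)$, the second claim follows. For the first it suffices to bound $T(y)$. By (AX0) and (AX1) the polynomials $p_{k,x}(y|\cdot)$ are uniformly bounded on $\A$, a set of positive Lebesgue measure. All norms on polynomials of a given degree are equivalent, so their derivatives are uniformly bounded on $\A$ too. This proves \eqref{psi}.

\paragraph{Step 2: four averages.}
By (AK1) we have $\kappa\|Z\|^2\le Bh^{-d}$. With (AX2) and \eqref{trace} this gives
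\[
\|\phi\|\,\|Z\|\le Bh^{-d-\nu},\qquad \E\bigl[\|\phi\|^2\|Z\|^2\bigr]\le Bh^{-d-\nu}.
\]
As $\|Z\|\ge1$, the same two bounds hold for $\|\phi\|$, and hence for $\|\psi\|$. Consider the inequalities
\begin{align}
\|\E_M[\phi Z^\top]-I\|&\le\eta,\label{A1}\\
\|\E_M[(\phi-\psi)\widehat V]\|&\le\eta,\label{A2}\\
|\E_M[\psi_0V]-\E[\psi_0V]|&\le\eta,\label{A3}\\
\bigl|\E_M\|\psi\|-\E\|\psi\|\bigr|&\le\eta.\label{A4}
\end{align}
Apply Lemma~\ref{Bern} of the Appendix to each coordinate, with $a=Bh^{-d-\nu}$. Case (a) covers \eqref{A1}, \eqref{A3} and \eqref{A4}. Case (b) covers \eqref{A2}, because the numbers $\widehat V_{k+1}(X^{(m)}_{k+1})\in[0,1]$ are computed from the states after date $k$. So each inequality fails with probability at most $B\exp(-Mh^{d+\nu}\eta^2/B)$.

Write $X^{(0)}=X$ for the new path. The lemma allows one path to be frozen. By conditioning on $X^{(i)}$, we therefore get the same bound at the random point $x=X_k^{(i)}$, for each $0\le i\le M$. Case (a) with $a=1$ gives it also for the inequality
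\begin{equation}\label{A5}
|\E_MV_1(X_1)-C_0(x_0)|\le\eta.
\end{equation}
Thus, outside an event of probability at most $BM\exp(-Mh^{d+\nu}\eta^2/B)$, inequality \eqref{A5} holds, and \eqref{A1}--\eqref{A4} hold for all $1\le k<L$ at all the points $x=X_k^{(i)}$. We work outside this event.

\paragraph{Step 3: backward induction.}
Put
\[
\Delta_k=\max_{0\le i\le M}|\widehat C_k(X^{(i)}_k)-C_k(X^{(i)}_k)|.
\]
Take $1\le k<L$ and $x=X_k^{(i)}$, and let
\[
G=\E_M[\phi Z^\top]=\bar\Gamma^{-1}\Gamma,\qquad S=\E_M[\phi\widehat V].
\]
By \eqref{A1}, $\|G^{-1}\|\le2$ and $\|G^{-1}-I\|\le2\eta$. Since $\Gamma^{-1}=G^{-1}\bar\Gamma^{-1}$, we get $\lambda_{\min}(\Gamma)\ge\gamma_0h^\nu/2>h^\nu/\log M$. So $\widehat C_k(x)$ is the projection of $(G^{-1}S)_0$ onto an interval that contains $C_k(x)$.

By \eqref{psi} and \eqref{A4} we have $\E_M\|\psi\|\le B$. Then \eqref{A2} gives $\|S\|\le B$, whence $\|G^{-1}S-S\|\le B\eta$. Finally,
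\[
S_0-C_k(x)=\E_M[(\phi_0-\psi_0)\widehat V]+\E_M[\psi_0(\widehat V-V)]+\bigl(\E_M[\psi_0V]-C_k(x)\bigr).
\]
In absolute value, the first term is at most $\eta$ by \eqref{A2}. The second is at most $B\Delta_{k+1}$, because $|\widehat V-V|\le\Delta_{k+1}$ on every simulated path. The third is at most $B\eta$ by \eqref{psi} and \eqref{A3}. Therefore
\[
\Delta_k\le B(\eta+\Delta_{k+1}).
\]
By \eqref{A5} this holds for $k=0$ as well. Since $\Delta_L=0$, we conclude that $e_k\le\Delta_k\le B'\eta$ for all $k$, with a constant $B'\ge2$. It remains to take $\eta=\delta/B'$. \qed

\subsection{Proof of Theorem~\ref{Main}}\label{P3}
Let $B$ be the constant of Proposition~\ref{Dev}. As $g_k\le1$, the two propositions give, for $Bb(h)\le\delta\le1$,
\begin{equation}\label{split}
0\le\Bias\le\delta\sum_{k=0}^{L-1}\P(0<g_k\le\delta)+LBM\exp(-Mh^{d+\nu}\delta^2/B).
\end{equation}

(i) Take $\delta=Bb(h)+B\sqrt{(2+\alpha)\log M/(Mh^{d+\nu})}$. If $\delta>1$, then \eqref{master} follows from $\Bias\le1$. Otherwise \eqref{split} is at most $LB_0\delta^{1+\alpha}+LBM^{-1-\alpha}$, and \eqref{master} follows because $\delta\ge1/M$.

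At the bandwidth \eqref{hB} the square root in \eqref{master} equals $h^{\beta+\nu/2}\log^{1/2}M$. This gives \eqref{poly} when $b(h)=O(h^\beta)$, which is automatic for $\nu=0$ by \eqref{bh}. At $h=M^{-1/(2\beta+d)}$ both terms in \eqref{master} are $O(h^{\beta-\nu/2}\log^{1/2}M)$, and
\[
\frac{\beta-\nu/2}{2\beta+d}\ge\frac{\beta}{2(\beta+\nu)+d}
\quad\Longleftrightarrow\quad \nu\,(\beta-d/2-\nu)\ge0 .
\]

(ii) If $\nu<2\beta$, then $b(h)\to0$ by \eqref{bh}. Take $\delta=\min(\delta_0,1)$ and any fixed $h$ with $Bb(h)\le\delta$. The sum in \eqref{split} vanishes, and the last term decays exponentially in $M$. \qed

\begin{rem}
The bound for general estimates in Proposition 2.1 of \citet{Bel} also needs no dyadic decomposition. Suppose that $\P(e_k\ge t\mid X_k)\le B_1e^{-2\lambda t}$ for all $t>0$, and that \eqref{BA} holds. For $g\ge0$ we have $ge^{-2\lambda g}\le\int_0^\infty e^{-\lambda t}\one_{\{0<g\le t\}}\,dt$. Proposition~\ref{Stop} then gives
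\[
\Bias\le LB_0B_1\int_0^\infty e^{-\lambda t}t^\alpha\,dt=O(\lambda^{-1-\alpha}).
\]
\end{rem}

\subsection{Proof of Proposition~\ref{Counter}}\label{P4}
An affine function fitted to a parabola at three nearly collinear points is very steep in the transverse direction. We place such a configuration at every scale. Fix $\theta\in(0,2]$ and a small absolute constant $\varepsilon\le1/10$. Below, $c$ denotes positive constants independent of $M$, $h$, $r$ and $x$.

\paragraph{The model.}
For $r=2^{-j}$, $j\ge2$, put $w=r^{1+\theta}$ and use the local coordinates $(u,v)=x-(20r,0)$. The cluster $\mathcal K_r$ consists of four axis-parallel squares: three \emph{base squares} of side $\varepsilon w$, centred at $(\pm r,0)$ and $(0,w)$, and a square $Q_r$ of side $\varepsilon^2r^{1+2\theta}$, centred at $(0,2r)$. Let $\A$ be the union of $[-2,0]\times[-1,1]$ and all the clusters. In the maximum norm, $\mathcal K_r$ has diameter at most $3r$ and lies at distance more than $6r$ from the rest of $\A$.

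Let $x_0=0$ and let $X_1$ be uniform on $\A$, whatever the starting point. Split $\A$ into Borel sets $\A_0$ and $\A_1$ of equal area. Given $X_1=x=(x_1,x_2)$, let $X_2$ be uniform on $\A_1$ with probability $\frac12+x_1^2/200\in[\frac12,\frac34]$, and uniform on $\A_0$ otherwise. Take $f_2=\one_{\A_1}$, so that $C_1(x)=\frac12+x_1^2/200$, and set
\[
f_0=0,\qquad f_1=C_1-r^{2-\theta}/400\ \text{ on }Q_r,\qquad f_1=1/4\ \text{ elsewhere}.
\]

\paragraph{The assumptions.}
Clearly (AX0) holds, and (AX1) holds for every $\beta\in(1,2)$. The fitted polynomials are thus affine. We have $\P(X_1\in Q_r)\asymp r^{2+4\theta}$. Hence \eqref{BA} holds with $\alpha=(2+4\theta)/(2-\theta)$ if $\theta<2$, and \eqref{BAF} holds if $\theta=2$.

For $x\in\A$ and $h\le1$, the window $x+[-h,h]^2$ contains a square of side $ch^{1+2\theta}$ that lies in $\A$. If $x\in\mathcal K_r$ and $h\ge44r$, take part of $[-h/2,0]^2$. In all other cases take part of the square to which $x$ belongs. In the variable $z$ we obtain a square in $[-1,1]^2$ of side $\ell=ch^{2\theta}$ and with some centre $\bar z$. For affine $q$, the integral of $q^2$ over it is
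\[
\ell^2q(\bar z)^2+\ell^4\|\nabla q\|^2/12\ \ge\ c\,\ell^4\bigl(q(0)^2+\|\nabla q\|^2\bigr).
\]
The densities of $X_1$ and $X_2$ are bounded below on $\A$. So (AX2) holds, with $h_0=1$, for every $\nu\ge8\theta$.

\paragraph{A wrong decision.}
Given $h\le1$, choose $r$ with $3r\le h\le6r$, and let $x\in Q_r$. The window of $x$ meets $\A$ exactly in $\mathcal K_r$. We show that
\begin{equation}\label{wrong}
\P\bigl(\widehat C_1(x)\le f_1(x)\bigr)\ge c.
\end{equation}
Let $n$ be the expected number of design points $X_1^{(m)}$ in one base square of $\mathcal K_r$. If $n\le100$, then with probability at least $c$ the cluster contains no design point, and $\widehat C_1(x)=0$.

Suppose that $n>100$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ each base square contains between $n/2$ and $3n/2$ design points and $Q_r$ contains at most $4n\varepsilon^2r^{2\theta}$. Condition on such a design. The affine function $q^*=r^2(1-v/w)$ satisfies
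\[
|u^2-q^*|\le3\varepsilon r^2\ \text{ on the base squares},\qquad
\tfrac34r^{2-\theta}\le u^2-q^*\le3r^{2-\theta}\ \text{ on }Q_r.
\]
So the sum of $(u^2-q^*)^2$ over the design points in $\mathcal K_r$ is at most $77n\varepsilon^2r^4$. Let $q$ be the affine least squares fit to $u^2$ at these points. Then $q-q^*$ is the orthogonal projection of $u^2-q^*$, and its sum of squares is no larger. Each base square therefore contains a point at which $|q-q^*|\le13\varepsilon r^2$.

In the coordinates $(u/r,v/w)$ these three points lie within $\varepsilon$ of $(\pm1,0)$ and $(0,1)$, while $x$ has norm at most $3r^{-\theta}$. Hence $|q(x)-q^*(x)|\le A\varepsilon r^{2-\theta}$ with an absolute constant $A$. We choose $\varepsilon\le1/(4A)$ and obtain $q\le u^2-r^{2-\theta}/2$ at $x$. Since $C_1-u^2/200$ is affine, the least squares fit to the values $C_1(X_1^{(m)})$ is at most $f_1(x)$ at $x$.

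The fit to the actual responses differs from this by a linear combination $W$ of independent centred Bernoulli variables with parameters in $[\frac12,\frac34]$. These have kurtosis at most $3$, so $\E W^4\le3(\E W^2)^2$. As $\E W^-=\E|W|/2$, the Cauchy--Schwarz and H\"older inequalities give the standard fourth moment bound
\[
\P(W\le0)\ge\frac{(\E|W|)^2}{4\E W^2}\ge\frac{(\E W^2)^2}{4\E W^4}\ge\frac1{12}.
\]
Truncation keeps the estimate at or below $f_1(x)$, because $f_1(x)>0$. This proves \eqref{wrong}.

\paragraph{The bias.}
The rule never stops at date $0$, since $\widehat C_0(x_0)\ge1/4$. By \eqref{ident} and \eqref{wrong},
\begin{equation}\label{low}
\Bias\ge c\,r^{2-\theta}\,\P(X_1\in Q_r)\ge c\,h^{4+3\theta},\qquad M\ge2,\quad 0<h\le1.
\end{equation}

For (i), take $\theta=\min(\nu/8,1)$ and $2-\theta<\beta<2$. At the bandwidth \eqref{hB}, the right-hand side of \eqref{poly} is $D_1h^{\beta(1+\alpha)}\log^{(1+\alpha)/2}M$. This contradicts \eqref{low} for large $M$, because $4+3\theta=(2-\theta)(1+\alpha)$.

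For (ii), take $\theta=2$. If $h\ge1/M$, then \eqref{low} gives $\Bias\ge cM^{-10}$. If $h<1/M$, the window of any point contains no design point with probability at least $1-Mh^2\ge1/2$. In that case the rule stops at date $1$ and loses at least $1/400$, so $\Bias\ge1/800$. \qed

\section{Appendix}
\subsection{Bernstein's inequality with weights depending on the future}
Case (a) below is a standard form of Bernstein's inequality. Case (b) reduces to it by convexity.

\begin{lem}\label{Bern}
Let $\xi$ be a real function of $(X_k,X_{k+1})$ with $|\xi|\le a$ and $\E\xi^2\le a$, and let $\xi_m$ be its value on the path $X^{(m)}$. Suppose that either
\begin{enumerate}
\item[(a)] $\E\xi=0$ and $v_1=\cdots=v_M=1$, or
\item[(b)] $\E[\xi\mid X_{k+1}]=0$ and $v_1,\ldots,v_M\in[0,1]$ are measurable functions of the states $X_j^{(m)}$ with $j>k$ and $1\le m\le M$.
\end{enumerate}
Then, for $0<\eta\le1$,
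\[
\P\Bigl(\Bigl|\frac1M\sum_{m=1}^Mv_m\xi_m\Bigr|>\eta\Bigr)\le2e\exp\Bigl(-\frac{M\eta^2}{4a}\Bigr).
\]
The same bound holds if one of the paths is frozen at an arbitrary deterministic value.
\end{lem}

\begin{proof}
Let $|\lambda|\le1/a$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $\E e^{\lambda\xi}\le e^{\lambda^2a}$. A frozen path contributes a factor of at most $e$ to $\exp(\lambda\sum_mv_m\xi_m)$. In case (a), independence now gives
\begin{equation}\label{mgf}
\E\exp\Bigl(\lambda\sum_mv_m\xi_m\Bigr)\le e\cdot e^{M\lambda^2a}.
\end{equation}
In case (b), let $\mathcal G$ be generated by all the states after date $k$. Given $\mathcal G$, the $v_m$ are constants and the unfrozen $\xi_m$ are independent. These $\xi_m$ are conditionally centred by the Markov property, so $\E[e^{\lambda\xi_m}\mid\mathcal G]\ge1$. By convexity,
\[
\E[e^{\lambda v_m\xi_m}\mid\mathcal G]\le v_m\E[e^{\lambda\xi_m}\mid\mathcal G]+1-v_m\le\E[e^{\lambda\xi_m}\mid\mathcal G].
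\]
Multiplying over the unfrozen paths and taking expectations, we obtain \eqref{mgf} again. Markov's inequality with $\lambda=\pm\eta/(2a)$ completes the proof.
\end{proof}

\end{document}
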